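\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{The Limits of Acceleration under Rockafellar's Relative Error Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper asks how far the inexact proximal point method for convex minimization can be accelerated when each proximal point is known only up to a relative error $\delta$, as in Rockafellar's criterion (B). We prove that after $N$ steps every deterministic method has a worst-case error of order at least $N^{-2+\gamma/\ln(2/\delta)}$, where $\gamma>0$ is an absolute constant. Up to constants, including the value of $\gamma$, this bound is attained whenever $\delta$ is below a fixed power of $1/\ln N$. Consequently the accelerated rate $\mathcal O(1/N^2)$ is possible if and only if $\delta$ is polynomially small in $N$. The obstruction is nonlinear: on strongly convex quadratics the complexity exponent changes only by $\mathcal O(\delta)$, whereas on general strongly convex functions it changes by at least a multiple of $1/\ln(2/\delta)$. The lower bound carries over to augmented Lagrangian methods with inexact residuals and to gradient methods with relative noise.

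\vskip 6pt\noindent\textbf{Key words}: proximal point method, acceleration, relative error, oracle complexity, resisting oracle.

\vskip 6pt\noindent\textbf{AMS subject classification}: 90C25, 90C60, 68Q25
\end{abstract}

\section{Introduction}

Consider a closed proper convex function $f$ on a real Hilbert space $\mathcal H$ and the problem
\begin{equation}\label{prob}
\text{find } z\in\mathcal H \text{ with } 0\in T(z),\qquad T=\partial f .
\end{equation}
This is the monotone inclusion that the augmented Lagrangian method (ALM) solves in the dual space. For $c>0$ write
\[
P_c=(I+cT)^{-1},\qquad Q_c=I-P_c,\qquad f_c(z)=\min_x\Big\{f(x)+\frac1{2c}\|x-z\|^2\Big\}.
\]
Rockafellar's inexact proximal point method (PPM) \cite{Roc76a} works with approximations $\bar z^k\approx P_{c_k}(z^k)$ that satisfy one of the criteria
\[
\text{(A)}\quad\|\bar z^k-P_{c_k}(z^k)\|\le\varepsilon_k,\qquad\qquad
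\text{(B)}\quad\|\bar z^k-P_{c_k}(z^k)\|\le\delta_k\|\bar z^k-z^k\| ,
\]
with summable tolerances.

Zhang, Zhuang and Zhang \cite{ZZZ} combined this method with Halpern's iteration in order to accelerate the inexact ALM. For maximal monotone $T$ they recovered the $\mathcal O(1/k)$ residual rate of the exact iteration \cite{Lie} when $\varepsilon_k=\mathcal O(k^{-p})$ with $p>3$. The condition $p>3/2$ is known to suffice; see \cite{Yan}. For problem \eqref{prob} the benchmark is faster, namely the $\mathcal O(1/N^2)$ rate in function values of Nesterov \cite{Nes} and G\"uler \cite{Gul}. Inexact versions with decaying tolerances appear in \cite{SV,LMH}. Monteiro and Svaiter \cite{MS} retain this rate under a constant relative error, but their method receives an exact element of an $\varepsilon$-subdifferential, which (B) does not supply.

Since $\nabla f_c=Q_c/c$, criterion (B) amounts to a relative error in a gradient. Gradient methods with such errors are analyzed in \cite{Gan,Kor,Vas,Tyu}. For example, the bound in \cite[Table 18]{Tyu} gives the accelerated rate when $\delta=\mathcal O(N^{-1/2})$. These are guarantees for particular methods. Devolder, Glineur and Nesterov \cite{DGN} proved that fast methods must accumulate errors, for an oracle with additive errors in the convexity and smoothness inequalities. With exact information, quadratics are already worst cases up to constants \cite{NY,Dro}.

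We ask which relative tolerances are compatible with acceleration when the method is arbitrary. Put
\[
\sigma(\delta)=\frac{2^{-27}}{\ln(2/\delta)} .
\]
Our results are the following.
\begin{itemize}
\item[1.] Under (B) with $\delta_k\equiv\delta$, no deterministic method has a better worst-case rate than $N^{-2+\sigma(\delta)}$, in function values or in the fixed-point residual (Theorem~\ref{th:main}). This is the main result. With a matching upper bound for small $\delta$, it shows that the rate $\mathcal O(1/N^2)$ is attainable exactly when $\delta$ is polynomially small (Corollary~\ref{cor:thr}).
\item[2.] For strongly convex $f$ with condition number $\kappa$, halving the error takes $\Omega(\kappa^{1/2+\sigma(\delta)/4})$ steps (Theorem~\ref{th:sc}). For quadratics, $\mathcal O(\kappa^{1/2+2\delta}\ln(\kappa/\delta))$ steps suffice. Thus for every small fixed $\delta$, general convex problems are polynomially harder than quadratic ones, and no quadratic example could prove our bound.
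\item[3.] The lower bound applies to the ALM with inexact constraint residuals, already on linear programs, and to smooth convex minimization with relative gradient errors (Section~\ref{sec:alm}).
\end{itemize}
The proof starts from the resisting oracle of Nemirovski and Yudin \cite{NY}, which builds a maximum of affine functions from directions orthogonal to all queries; see also \cite{Dro}. What is new is a recursive construction that becomes harder by a constant factor at each of about $\ln N/\ln(2/\delta)$ levels. The two upper bounds are included for comparison. They use known ideas, which are credited where they occur.

Section~\ref{sec:oracle} constructs the oracle. Section~\ref{sec:rate} derives the rates, Section~\ref{sec:alm} treats the ALM and gradient methods, and Section~\ref{sec:end} lists what remains open.

\medskip\noindent\textbf{Notation.} A polyhedral function is a maximum of finitely many continuous affine functions. The length of an interval $I$ is $|I|$, and the cardinality of a set $S$ is $\#S$. We use freely that $P_c$ and $Q_c$ are nonexpansive \cite[Proposition 1]{Roc76a}. No constant has been optimized.

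\section{A resisting oracle for the inexact PPM}\label{sec:oracle}

We work in the following model.

\begin{assumption}\label{ass}
The space $\mathcal H$ is infinite-dimensional, and $z^0\in\mathcal H$, $c>0$, $\delta\in(0,1)$ and $N\ge1$ are given. For $k=0,\dots,N-1$ a method submits a query $(z^k,c_k)$ with $0<c_k\le c$ and receives an answer $\bar z^k$ satisfying (B) with $\delta_k=\delta$. It then outputs $z^N$. The queries and the output are arbitrary deterministic functions of the preceding answers.
\end{assumption}

In all proofs we take $z^0=0$ and $c=1$, by translating and by replacing $f$ with $cf$. In the lower bounds the output is treated as one more query, with $c_N=1$.

The idea is as follows. The classical hard function is the maximum of a chain of links that depend on orthogonal variables. We add one common linear term to the links \emph{after} the queries have been answered, which brings the minimizers closer. An answer that averages only a few links has a long subgradient, so the added term is an admissible error. An answer that averages many links would expose the term. We therefore cover the points where distant links are tied by guard pieces, and getting below the guards wastes queries. This gains a fixed factor over about $\delta^{-2}$ links. The links and the guards are smaller copies of the same construction, so the gains multiply.

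\subsection{The construction}

Fix
\[
\eta=2^{-19},\qquad \beta=8\eta^2,\qquad \Lambda=2^9,\qquad \theta=16\beta\Lambda=\eta/8,\qquad s=2^{52}.
\]
Let $n$ be the least power of two with $n\ge2^{94}\delta^{-2}$. Put $m=\lfloor\ln(N+1)/\ln n\rfloor$ and, for $0\le j\le m$,
\[
N_j=(N+1)(n-1)^{j-m}\ \ge1,\qquad \Gamma_j=6N_0^2\big((1-\eta)n^2\big)^j .
\]
Let $\mathcal I$ consist of the intervals $[a,b]\subseteq[0,n]$ such that $a,b\in q\mathbb Z$ and $0<b-a\le66q$ for some power of two $q\ge s/32$. Then
\begin{equation}\label{countI}
\#\mathcal I\le\sum_q 66n/q\le 4224\,n/s\le\beta n/16 .
\end{equation}
If $0\le u<u'\le n$ are integers and $D=u'-u\ge s$, then
\begin{equation}\label{cover}
\text{some }[a,b]\in\mathcal I\text{ contains }[u,u']\text{ and has } u-a\le D/32,\quad b-u'\le D/32 .
\end{equation}
To see this, round outward to multiples of the largest power of two $q\le D/32$.

A \emph{fresh vector} is a unit vector orthogonal to all query points received so far and to all earlier fresh vectors.

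\medskip\noindent\textbf{Cells.} A \emph{cell} $K$ is a polyhedral function that is modified as the queries arrive. It has a level, a \emph{depth} $E_K>0$, and a \emph{clock} that starts at $0$. It is \emph{open} when created and is later \emph{sealed}. It is always the maximum of finitely many \emph{pieces}.

The pieces of an open cell of level $0$ are a constant $L_K$, called its \emph{floor}, and a list of affine functions. Initially $L_K=0$ and the list is empty. We put $\lambda_K=E_K/(2N_0)$.

A cell of level $j+1$ and depth $E$ has children of level $j$. Put $d=E/((1+\theta)n)$. There is a chain of \emph{main children} $J_0,J_1,\dots$, each of depth $d$. For each $I\in\mathcal I$ there is a chain of \emph{guard children} $G_{I,0},G_{I,1},\dots$, of depths $d_{I,0}=\beta d,\ d_{I,1},\dots$. Initially each chain contains only its first member. Write
\[
X_i=J_i-(1+\theta)d\,i,\qquad Y_{I,r}=G_{I,r}+\tfrac14\theta d|I|-\sum_{r'<r}d_{I,r'} .
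\]
The pieces of the cell, formed from all its existing children, are
\begin{align*}
&\text{plain pieces:} && X_i;\\
&\text{guard pieces:} && \tfrac12\big(X_i-\theta d|i-a|\big)+\tfrac12\big(X_{i'}-\theta d|i'-b|\big)+Y_{I,r},\qquad I=[a,b];\\
&\text{caps:} && \eta^{-1}(K-E_K)-2E,\qquad K\text{ any child}.
\end{align*}
The oracle starts with one cell of level $m$, the \emph{root}. Each query $(z^k,c_k)$ triggers a \emph{round} of four steps.

\medskip\noindent\textbf{Step 1 (answer).} Let $\mathbf J(x,t)$ be the value of the root at $x$ when each floor $L_K$ is replaced by $L_K-t_K$. This function is convex, because children enter pieces with nonnegative coefficients. Let $(x,t)$ minimize
\[
\mathbf J(x,t)+\frac1{2c_k}\|x-z^k\|^2+\sum_K\frac{t_K^3}{3\lambda_K^2}\qquad\text{subject to } 0\le t_K\le\lambda_K .
\]
By the chain rule, the optimality conditions provide nonnegative \emph{weights} as follows. The root has weight $1$. Each cell $K$ distributes its weight $w_K$ among pieces that attain its maximum at $(x,t)$. The weight of a child is the sum of the weights of its parent's pieces, each multiplied by the coefficient of the child in that piece. The subgradient in $x$ given by these weights equals $(z^k-x)/c_k$. If $p_K$ is the weight of the floor of $K$, then
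\[
t_K=\lambda_K\min\{1,\sqrt{p_K}\}.
\]
For each $K$ with $p_K>0$, take a fresh vector $e_K$ and add to $K$ the affine function
\[
L_K+\sqrt{t_K/(c_kp_K)}\,\langle e_K,\cdot\rangle .
\]
Transfer the weight $p_K$ to this function, and then lower $L_K$ by $t_K$. The answer is
\[
\bar z^k=x-\sum_K\sqrt{c_kt_Kp_K}\;e_K .
\]
At $\bar z^k$ each new affine function equals its lowered floor. Hence all pieces of positive weight attain their maxima at $\bar z^k$, and the weights give the subgradient $g^k=(z^k-\bar z^k)/c_k$ of the root.

\medskip\noindent\textbf{Step 2 (clocks).} The cells with $p_K>0$ and all their ancestors are called \emph{live} in this round. The clock of a live cell advances by $\min\{1,\sqrt{p_K}\}$ at level $0$, and by $\sqrt{w_K}$ at higher levels. For a cell $K$ of level $j+1$, the \emph{duration} of the round is $\sqrt{w_K}/N_j$ if $K$ is live, and $0$ otherwise.

\medskip\noindent\textbf{Step 3 (sealing).} Every open cell of level $j$ whose clock has reached $N_j$ is sealed, together with its open descendants. In the last round all open cells are sealed. Each sealing uses one fresh vector $e$. At level $0$, the floor is replaced by $L_K+\sqrt{\lambda_K}\langle e,\cdot\rangle$. At level $j+1$, let $U$ be the set of integers covered by the cell's exhausted intervals, which are defined in Step 4. Each plain piece $X_i$ with $i\notin U$ is replaced by
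\begin{equation}\label{tilt}
X_i+h\langle e,\cdot\rangle,\qquad h^2=\frac d{n\Gamma_j}.
\end{equation}
Guard pieces and caps do not receive this term. A sealed cell never changes again.

\medskip\noindent\textbf{Step 4 (successors).} This step applies to each cell that is still open. If its last main child has just been sealed, create the next one. If $G_{I,r}$ has just been sealed, let $\tau_{I,r}$ be the total duration, for the parent, of the rounds in which $G_{I,r}$ was live. If $\sum_{r'\le r}\tau_{I,r'}\le\Lambda|I|$, create $G_{I,r+1}$ with depth
\begin{equation}\label{depth}
d_{I,r+1}=\beta d\,\tau_{I,r}.
\end{equation}
Otherwise the chain ends and $I$ is declared \emph{exhausted}. In particular,
\begin{equation}\label{budget}
\sum_r d_{I,r}\le\beta d(1+\Lambda|I|)\le\tfrac18\theta d|I| .
\end{equation}

\subsection{Properties of the construction}

\begin{lemma}\label{lem:basic}
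\begin{itemize}
\item[(a)] A new cell is identically $0$. Step 1, and Steps 3--4 taken together, leave every existing cell unchanged on the span of the query points and fresh vectors available when they begin.
\item[(b)] After Step 1 and after Step 4, every open cell satisfies $K\ge-E_K$ on $\mathcal H$, and its main children have indices less than $n$.
\item[(c)] A live cell satisfies $K(\bar z^k)\le E_K$. A live child has a cap of weight zero, and its own weight is at most that of its parent. In particular $w_K\le1$ for live cells.
\end{itemize}
\end{lemma}

\begin{proof}
By induction on the level, a new cell has $X_0=0$ and negative guard pieces and caps, so it is identically $0$. We now use induction on the rounds.

(b) At level $0$ the floor is $-\lambda_K$ times the clock. Including the current increment, the clock is below $N_0+1\le2N_0$. At level $j+1$, part (c) for the completed rounds shows that the clock of a main child advances no faster than that of its parent. So a cell that remains open has fewer than $N_{j+1}/N_j=n-1$ sealed main children. Its open main child then gives $X_i\ge-d-(1+\theta)d(n-1)\ge-E$.

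(c) A live cell of level $0$ equals its floor at $\bar z^k$, so its value is at most $0$. Consider a live cell of level $j+1$ with depth $E$ and value $\Phi$ at $\bar z^k$. By (b), $\Phi\ge-E$. By induction on the level, the cap of a live child is at most $-2E$, so it has weight zero. All other coefficients are at most $1$, which proves the claim about weights. It also follows that some plain or guard piece attains $\Phi$. The caps give $K(\bar z^k)\le E_K+\eta(\Phi+2E)$ for every child $K$. With \eqref{budget} we obtain
\[
\Phi\le d+\tfrac38\theta dn+2\eta(\Phi+2E)\le\tfrac14E+2\eta(\Phi+2E),
\]
and hence $\Phi\le E$.

(a) On the span in question, a new affine function of Step 1 equals the old floor, and the linear terms of Step 3 vanish. By (b), a child $K$ that has just been sealed satisfies $K\ge-E_K$ on that span. Its successor therefore satisfies $X_{i+1}\le X_i-\theta d$ or $Y_{I,r+1}\le Y_{I,r}$ there. Thus every new plain or guard piece is dominated by an old piece. The new caps are below $-2E$.
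\end{proof}

In the next two lemmas we fix a cell of level $j+1$. In a round in which it is open and has weight $w$, let $\omega_Iw$ be the weight of the live guard child in chain $I$. Put $\omega_I=0$ if there is no such child, and let $\omega=\sum_I\omega_I$. By Lemma~\ref{lem:basic}(c), $\omega w$ is the total weight of the guard pieces that contain a live guard child. Hence $\omega\le1$.

\begin{lemma}\label{lem:round}
The following hold in each such round.
\begin{itemize}
\item[(a)] The indices of the plain pieces of positive weight either number at most $s$ or all lie in one exhausted interval.
\item[(b)] Suppose that $\omega_I>0$ and $\omega_{I'}>0$, and that the left endpoints of $I$ and $I'$ satisfy $a'-a\ge32\max\{|I|,|I'|\}$. Then $[a,a']$ lies in an exhausted interval.
\item[(c)] A live main child has weight at most $(1-\omega/2)w$.
\end{itemize}
\end{lemma}

\begin{proof}
Evaluate all functions at $\bar z^k$ after Step 1, and let $\Phi$ be the value of the cell. The function $\hat X(u)=\max_i(X_i-\theta d|i-u|)$ is $\theta d$-Lipschitz and is at most $\Phi$. By \eqref{budget} and Lemma~\ref{lem:basic},
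\begin{equation}\label{Ybounds}
Y_{I,r}\ge\tfrac18\theta d|I|\ \text{ if $G_{I,r}$ is open},\qquad
Y_{I,r}\le\tfrac38\theta d|I|\ \text{ if $G_{I,r}$ is live}.
\end{equation}

Let $u,u'\in[0,n]$ be integers with $D=u'-u\ge s$, and suppose that $\hat X(u)$ and $\hat X(u')$ are at least $\Phi-\theta dD/32$. We claim that the interval $[a,b]$ from \eqref{cover} is exhausted. Otherwise its chain has an open child, and some guard piece is at least
\[
\tfrac12\hat X(a)+\tfrac12\hat X(b)+\tfrac18\theta dD\ \ge\ \Phi-\tfrac1{16}\theta dD+\tfrac18\theta dD\ >\ \Phi ,
\]
which is impossible.

For (a), apply the claim to the smallest and the largest index, where $\hat X=\Phi$. For (b), let $I=[a,b]$ have $\omega_I>0$. Then $\Phi\le\frac12\hat X(a)+\frac12\hat X(b)+\frac38\theta d|I|$, so $\hat X(a)\ge\Phi-\theta d|I|$. The same holds for $I'$. Since $32|I|\ge s$, the claim applies to $a$ and $a'$.

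For (c), a guard piece with $i=i'$ and a live guard child is at most $X_i-\frac12\theta d|I|+\frac38\theta d|I|<X_i$, so its weight is zero. Hence pieces of total weight $\omega w$ contain any given main child with coefficient at most $1/2$.
\end{proof}

Write $\int\varphi$ for the sum, over the rounds so far, of $\varphi$ times the duration. Put $\Omega=\int\omega$. Clock increments are at most $1$, so
\begin{equation}\label{time}
\Omega\le\int1\le(N_{j+1}+1)/N_j\le n .
\end{equation}

\begin{lemma}\label{lem:count}
Let $M$ be the number of main children. At all times,
\[
M\le n+1-\frac\Omega4,\qquad d_{I,r}\ge\beta d,\qquad
\sum_{I,r}\frac1{d_{I,r}}\le\frac{\#\mathcal I+\Omega}{\beta d},\qquad \#U\le\frac n4 .
\]
\end{lemma}

\begin{proof}
Every child that has a successor has a clock of at least $N_j$. By Lemma~\ref{lem:round}(c),
\[
M-1\le\int\sqrt{1-\omega/2}\le n-\Omega/4 .
\]
Suppose that $G_{I,r}$ has a successor, and let $\int_r$ denote the sum over the rounds in which it was live. Then $\int_r\sqrt{\omega_I}\ge1$. This gives $\tau_{I,r}\ge1$ and, by the Cauchy--Schwarz inequality, $1/\tau_{I,r}\le\int_r\omega_I$. The second and third assertions now follow from \eqref{depth}.

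For the last assertion, write $I\prec I'$ if $|I'|\ge32|I|$ and $I'$ contains the left endpoint of $I$. If $a,a'$ are the left endpoints, this implies $[a,a+2|I|]\subseteq[a',a'+2|I'|]$. Consider the intervals that are exhausted and have no exhausted $I'\succ I$. Scan them in order of nonincreasing length. Keep an interval if its left endpoint is at distance at least $32|I'|$ from that of every $I'$ already kept. Then $U$ is covered by the intervals $(a-32|I|,a+34|I|)$ with $I$ kept.

By Lemma~\ref{lem:round}(b), two kept intervals never have live guard children in the same round. The chain of each kept $I$ was live for a total duration above $\Lambda|I|$. By \eqref{time}, the kept intervals have total length at most $n/\Lambda$. Hence $\#U\le66n/\Lambda\le n/4$.
\end{proof}

Let $\mathcal H_K$ be the span of the fresh vectors used by $K$ and its descendants. The function $K$ depends only on the component of its argument in $\mathcal H_K$. These spaces are orthogonal for two cells neither of which descends from the other. The next lemma contains the gain of $1-\eta$ per level.

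\begin{lemma}\label{lem:descent}
For every sealed cell $K$ of level $j$ there is $v_K\in\mathcal H_K$ with $\|v_K\|^2\le\Gamma_j/E_K$ and
\begin{equation}\label{desc}
K(x-tv_K)\le K(x)-t\qquad(x\in\mathcal H,\ t\ge0).
\end{equation}
Consequently every subgradient $g$ of $K$ satisfies $\langle g,v_K\rangle\ge1$ and $\|g\|^2\ge E_K/\Gamma_j$.
\end{lemma}

\begin{proof}
At level $0$ the slopes of the pieces have the form $\nu_le_l$ with orthonormal $e_l$. Take $v_K=\sum_le_l/\nu_l$. A piece created with weight $p\le1$ has $\nu_l^{-2}\le\sqrt p/\lambda_K$, and the sealing piece has $\nu_l^{-2}=1/\lambda_K$. Thus $\|v_K\|^2\le(2N_0+1)/\lambda_K\le\Gamma_0/E_K$.

At level $j+1$, with $e$ and $h$ as in \eqref{tilt}, take
\[
v_K=\sum_{i\in U}v_{J_i}+(1-\eta)\sum_{i\notin U}v_{J_i}+\eta\sum_{I,r}v_{G_{I,r}}+\frac\eta h\,e ,
\]
where the sums run over the existing children. Every piece decreases along $-v_K$ at rate at least $1$. This is clear for the plain pieces with $i\in U$. For the other plain pieces and for the guard pieces, the rate is at least $(1-\eta)+\eta$. For the caps it is at least $\eta^{-1}\eta$. By orthogonality and Lemma~\ref{lem:count},
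\[
\frac d{\Gamma_j}\|v_K\|^2\le(1-\eta)^2\Big(n+1-\frac\Omega4\Big)+2\eta\,\frac n4+\frac{\eta^2}\beta(\#\mathcal I+\Omega)+\eta^2n .
\]
Since $\eta^2/\beta=1/8\le(1-\eta)^2/4$, the coefficient of $\Omega$ is nonpositive. By \eqref{countI}, the right side is at most
\[
n\Big(1-\tfrac32\eta+2\eta^2+\tfrac1n+\tfrac\beta{128}\Big)\le n\big(1-\tfrac54\eta\big).
\]
Therefore $E_K\|v_K\|^2\le(1+\frac\eta8)(1-\frac54\eta)n^2\Gamma_j\le\Gamma_{j+1}$.
\end{proof}

It remains to show that the terms \eqref{tilt} are admissible errors, with a bound that does not grow with the number of levels.

\begin{lemma}\label{lem:error}
Let $J$ be the root after the last round. For each $k$ there is a vector $\xi^k$, orthogonal to $g^k$ and $\bar z^k$, such that $g^k+\xi^k\in\partial J(\bar z^k)$ and $\|\xi^k\|\le\frac\delta2\|g^k\|$.
\end{lemma}

\begin{proof}
Weights and the words open and sealed refer to the end of Step 1 of round $k$. Let $\mathcal P$ be the set of open cells of positive level. Let $\mathcal T$ consist of the open cells of level $0$ and the sealed children of cells in $\mathcal P$. For a cell $K$ of level $j$ put $B_K=\Gamma_j/E_K$ and $A_K=w_K^2/B_K$.

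By Lemma~\ref{lem:basic}(a), all pieces of positive weight still attain their maxima at $\bar z^k$ after the last round. So the same weights give a subgradient $g^k+\xi^k$ of $J$, where $\xi^k$ collects the terms \eqref{tilt} of the cells in $\mathcal P$. The directions of these terms are orthonormal and are orthogonal to $g^k$ and $\bar z^k$.

Take $K\in\mathcal P$. By Lemma~\ref{lem:round}(a), at most $s$ of its plain pieces have positive weight and an index outside its final set $U$. The weight of the piece $X_i$ is at most $w_{J_i}$. Hence $K$ contributes at most $h^2s\sum_iw_{J_i}^2=\frac sn\sum_iA_{J_i}$ to $\|\xi^k\|^2$, and
\begin{equation}\label{err1}
\|\xi^k\|^2\le\frac sn\Big(\sum_{\mathcal P}A_K+\sum_{\mathcal T}A_K\Big).
\end{equation}
The spaces $\mathcal H_K$, $K\in\mathcal T$, are orthogonal. The component of $g^k$ in such a space is $w_K$ times a subgradient of the final form of $K$. Lemma~\ref{lem:descent} therefore gives
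\begin{equation}\label{err2}
\sum_{\mathcal T}A_K\le\|g^k\|^2 .
\end{equation}

Now let $K\in\mathcal P$ have level $j+1$, so that $B_K\ge n\Gamma_j/(2d)$. Each chain has at most one open member. By Lemma~\ref{lem:count}, \eqref{countI} and \eqref{time}, the children $K'$ of $K$ satisfy
\[
\sum_{K'\text{ open}}B_{K'}\le\frac{\Gamma_j}d\Big(1+\frac{\#\mathcal I}\beta\Big)\le\frac{B_K}4,\qquad
\sum_{K'}B_{K'}\le\frac{\Gamma_j}d\cdot\frac{2n}\beta\le\frac{4B_K}\beta .
\]
In every piece the coefficients of the children sum to at least $1$, so $w_K\le\sum_{K'}w_{K'}$. Applying the Cauchy--Schwarz inequality separately to the open and the sealed children, we get
\[
A_K\le\frac12\sum_{K'\text{ open}}A_{K'}+\frac8\beta\sum_{K'\text{ sealed}}A_{K'} .
\]
Summation over $\mathcal P$ yields $\sum_{\mathcal P}A_K\le\frac{16}\beta\sum_{\mathcal T}A_K$. With \eqref{err1} and \eqref{err2},
\[
\|\xi^k\|^2\le\frac{17s}{\beta n}\|g^k\|^2\le\frac{\delta^2}4\|g^k\|^2 . \qedhere
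\]
\end{proof}

\begin{proposition}\label{prop:oracle}
Let $E>0$ and $\Gamma=7(N+1)^{2-\sigma(\delta)}$. Any $N+1$ successive queries $(z^k,c_k)$ with $0<c_k\le1$ can be answered by points $\bar z^k$ so that afterwards there are a polyhedral function $J$ and vectors $v,\xi^k$ with the following properties, where $g^k=(z^k-\bar z^k)/c_k$:
\begin{itemize}
\item[(i)] $J(0)=0$ and $J(\bar z^k)\ge-E$;
\item[(ii)] $J(-tv)\le-t$ for $t\ge0$, and $\|v\|^2\le\Gamma/E$;
\item[(iii)] $g^k+\xi^k\in\partial J(\bar z^k)$, $\ \xi^k\perp\bar z^k$, $\ \|\xi^k\|\le\frac\delta2\|g^k\|$ and $\|g^k\|^2\ge E/(2\Gamma)$.
\end{itemize}
\end{proposition}

\begin{proof}
Give the root the depth $E$. Its clock advances by at most $1$ per round and $N_m=N+1$, so it is open at every query. We have $(1-\eta)n^2/(n-1)^2\le e^{-\eta/2}$ and $\ln n\le95\ln(2/\delta)$. Hence
\[
\Gamma_m\le6(N+1)^2e^{-\eta m/2}\le6e^{\eta/2}(N+1)^{2-\eta/(2\ln n)}\le\Gamma .
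\]
The assertions follow from Lemmas~\ref{lem:basic}, \ref{lem:descent} and \ref{lem:error}. For the last one, use $2\|g^k\|^2\ge\|g^k+\xi^k\|^2\ge E/\Gamma$.
\end{proof}

\section{The rate of convergence}\label{sec:rate}

\subsection{Lower bounds}

We use one elementary fact. Suppose that $g=(z-\bar z)/c_k$, that $g+\xi\in\partial f(\bar z)$, and that $\|\xi\|\le\delta\|g\|$. Then $\bar z=P_{c_k}(z+c_k\xi)$. Nonexpansiveness and the subgradient inequality give
\begin{equation}\label{fact}
\|\bar z-P_{c_k}(z)\|\le c_k\|\xi\|\le\delta\|\bar z-z\|,\qquad
f_{c_k}(z)\ge f(\bar z)+\frac{c_k}2\big(\|g\|^2-\|\xi\|^2\big)\ge f(\bar z).
\end{equation}

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold and let $R>0$. For every method there are a polyhedral function $f$, with a minimizer within distance $R$ of $z^0$, and answers satisfying (B), such that
\[
f(z^N)-\min f\ \ge\ f_c(z^N)-\min f\ \ge\ \frac{R^2}{28\,c\,(N+1)^{2-\sigma(\delta)}}
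\]
and
\[
\|z^N-P_c(z^N)\|\ \ge\ \frac R{42\,(N+1)^{2-\sigma(\delta)}} .
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:oracle} with $E=R^2/(4\Gamma)$ and put $f=\max\{J,-2E\}$. By (ii), $-2Ev$ is a minimizer of norm at most $R$, and $\min f=-2E$. By (i), $f=J$ near each $\bar z^k$. So (iii) and \eqref{fact} show that all answers satisfy (B) for $f$. Since the method is deterministic, it makes the same queries when it is run on $f$ with these answers. Finally, \eqref{fact} gives $f_1(z^N)\ge f(\bar z^N)\ge-E$ and
\[
\|Q_1(z^N)\|\ge\|g^N\|-\|\xi^N\|\ge\tfrac12\sqrt{E/(2\Gamma)}\ge R/(6\Gamma). \qedhere
\]
\end{proof}

The loss persists under Rockafellar's regularity condition. Recall that $T^{-1}$ is Lipschitz continuous with modulus $1/\mu$ when $f$ is $\mu$-strongly convex.

\begin{theorem}\label{th:sc}
Let Assumption~\ref{ass} hold and let $\mu>0$ satisfy $56(N+1)^{2-\sigma(\delta)}\le1/(c\mu)$. For every method there are a $\mu$-strongly convex function $f$ and answers satisfying (B) such that
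\[
f_c(z^N)-\min f\ \ge\ \tfrac34\big(f(z^0)-\min f\big)\ >\ 0 .
\]
Thus, with $\kappa=1+1/(c\mu)$, halving the error takes $\Omega(\kappa^{1/2+\sigma(\delta)/4})$ queries as $\kappa\to\infty$.
\end{theorem}

\begin{proof}
The hypothesis says that $\mu\Gamma\le1/8$. Pass each query to Proposition~\ref{prop:oracle}, with $E=1$, in the form $(z^k/(1+c_k\mu),\,c_k/(1+c_k\mu))$. Put $f=J+\frac\mu2\|\cdot\|^2$. Then
\[
(z^k-\bar z^k)/c_k=g^k+\mu\bar z^k,\qquad g^k+\mu\bar z^k+\xi^k\in\partial f(\bar z^k).
\]
By convexity, $\langle g^k,\bar z^k\rangle=\langle g^k+\xi^k,\bar z^k\rangle\ge J(\bar z^k)-J(0)\ge-1$. Hence
\[
\|g^k+\mu\bar z^k\|^2\ge\|g^k\|^2-2\mu\ge(1-4\mu\Gamma)\|g^k\|^2\ge\tfrac12\|g^k\|^2 .
\]
So \eqref{fact} applies: the answers satisfy (B), and $f_1(z^N)\ge-1$. On the other hand, $f(0)=0$ and
\[
\min f\le\min_{t\ge0}\big(-t+\tfrac12\mu\Gamma t^2\big)\le-4. \qedhere
\]
\end{proof}

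\begin{remark}\label{rem:model}
By Lemma~\ref{lem:basic}(a), the restriction of $f$ to the affine hull of the queries and answers is fixed as soon as they are made. Both theorems therefore remain true if the method is told this restriction, which allows exact function values, line searches and subspace minimization. The number of fresh vectors is bounded in terms of $N$ and $\delta$, so $\mathcal H$ may also be a Euclidean space of large enough dimension.
\end{remark}

\subsection{Sharpness of the lower bound}

We now show that $1/\ln(2/\delta)$ is the right order of the loss when $\delta$ is small. The method nests the scheme of \cite{Gul,MS} within itself, in the spirit of \cite{LMH}. It produces small subgradients by increasing the regularization geometrically, an idea from \cite{AZ,LOZ}.

All queries in this subsection have $c_k=1$. For $C\ge1$, a \emph{$C$-step at $y$} is a procedure whose last query point $z$ gives a pair $x=P_1(z)$, $v=z-x\in\partial f(x)$ with
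\begin{equation}\label{step}
\|y-x-Cv\|\le\tfrac12\|Cv\| .
\end{equation}
For $\delta\le1/2$, the last answer provides approximations $\tilde x=\bar z$ and $\tilde v=z-\bar z$, each with error at most $2\delta\|v\|$. A single query at $y$ is a $1$-step.

\begin{lemma}\label{lem:acc}
Let $\mu\ge0$, let $x^*$ minimize $\psi=Cf+\frac\mu2\|\cdot-y\|^2$, and put $r=\|x^*-y\|$. If $\delta\le1/100$, $k\delta^2\le1/32$ and $k\mu\le1/48$, then $k$ $C$-steps produce a last pair $(x,v)$ with
\[
\psi(x)-\psi(x^*)+\tfrac1{16}\|Cv\|^2\le\big(128/k^2+12k\mu^2\big)r^2 .
\]
\end{lemma}

\begin{proof}
Let $a_i=i/64$ and $A_i=a_1+\dots+a_i$, so that $A_0=0$ and $a_i^2\le A_i/32$. Start from $u_0=y$. At iteration $i$, take a $C$-step at $y_i=(A_{i-1}\tilde x_{i-1}+a_iu_{i-1})/A_i$ and set
\[
u_i=u_{i-1}-a_i\tilde g_i,\qquad \tilde g_i=C\tilde v_i+\mu(\tilde x_i-y).
\]
Let $g_i=Cv_i+\mu(x_i-y)\in\partial\psi(x_i)$ and $\Phi_i=A_i(\psi(x_i)-\psi(x^*))+\frac12\|u_i-x^*\|^2$. Convexity gives
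\[
\Phi_i-\Phi_{i-1}\le-A_i\langle g_i,y_i-x_i\rangle+A_{i-1}\langle g_i,\tilde x_{i-1}-x_{i-1}\rangle
+a_i\langle g_i-\tilde g_i,u_{i-1}-x^*\rangle+\tfrac12a_i^2\|\tilde g_i\|^2 .
\]
Put $\nu_i=\|Cv_i\|$ and $b_i=\mu\|x_i-y\|$. By \eqref{step} and $\|g_i-\tilde g_i\|\le4\delta\nu_i$, the four terms are at most
\[
A_i\big(-\tfrac14\nu_i^2+\tfrac94b_i^2\big),\quad
2\delta A_i(\nu_i^2+b_i^2)+\delta A_{i-1}\nu_{i-1}^2,\quad
\tfrac1{32}A_i\nu_i^2+8\delta^2\Phi_{i-1},\quad
A_i\big(\tfrac18\nu_i^2+\tfrac1{32}b_i^2\big),
\]
respectively. Strong convexity gives $A_ib_i^2\le2A_k\mu^2r^2+4\mu\Phi_i$. Summing up to any $l\le k$, we obtain
\[
\Phi_l+\tfrac1{16}A_l\nu_l^2\le\tfrac12r^2+6kA_k\mu^2r^2+k(12\mu+8\delta^2)\max_{i\le k}\Phi_i .
\]
The coefficient of the maximum is at most $1/2$, so the left side is at most $r^2+12kA_k\mu^2r^2$. Take $l=k$ and divide by $A_k\ge k^2/128$.
\end{proof}

\begin{theorem}\label{th:upper}
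There are absolute constants $\delta_0,K>0$ with the following property. If $N\ge3$ and $\delta\le\delta_0(\ln N)^{-48}$, then some method guarantees
\[
f_c(z^N)-\min f\le\frac{KR^2}{c\,N^{2-K/\ln(2/\delta)}}
\]
for every closed proper convex $f$ with a minimizer within distance $R$ of $z^0$.
\end{theorem}

\begin{proof}
Let $L$ be the largest power of $16$ with $L\le1/\delta$. Lemma~\ref{lem:acc} with $\mu=0$ shows that the last query point $z$ of $k$ $C$-steps satisfies
\begin{equation}\label{final}
f_1(z)-\min f=f(x)+\tfrac12\|v\|^2-\min f\le1024R^2/(Ck^2).
\end{equation}
If $N\le L$, take $C=1$ and $k=N$. Assume from now on that $N>L$. We construct $C$-steps for all $C=16^l\in[L,N^2]$, by induction on $l$.

Put $y_0=y$, $C_i=16^{-i}C$ and $\epsilon_i=1/(200(i+1)^2)$. Let $x_i=P_{C_i}(y_i)$ and $v_i=(y_i-x_i)/C_i$. For $i<l$, compute $\hat x_i$ with
\begin{equation}\label{inner}
\|\hat x_i-x_i\|\le\epsilon_i\|y_i-x_i\|,
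\end{equation}
and set $y_{i+1}=\hat x_i+(y_i-\hat x_i)/16$. Finish with a query at $y_l$. The point $y_{i+1}$ is within $\epsilon_iC_i\|v_i\|$ of $x_i+C_{i+1}v_i$, which $P_{C_{i+1}}$ maps to $x_i$. Therefore
\[
\|x_{i+1}-x_i\|\le\epsilon_iC\|v_i\|,\qquad\|v_{i+1}-v_i\|\le16\epsilon_i\|v_i\| .
\]
Since $\sum_i\epsilon_i\le1/100$, we get $\|v_i\|\le\|v_l\|/0.84$. As $y=x_0+Cv_0$, it follows that $\|y-x_l-Cv_l\|\le\frac{0.17}{0.84}C\|v_l\|$. This proves \eqref{step}.

To achieve \eqref{inner}, note that $\epsilon_i\ge1/(200\ln^2N)$. For small $\delta_0$ we thus have $L^{-1/8}\le10^{-5}\epsilon_i^3$. Write $r=\|y_i-x_i\|$ and distinguish two cases.
\begin{itemize}
\item[(1)] Let $C_i\ge L^{1/4}$. Put $C'=C_i/L$ if $C_i\ge L^2$, and $C'=1$ otherwise. Apply Lemma~\ref{lem:acc} at $y_i$ with $C'$-steps, $\mu=C'/C_i\in[L^{-2},L^{-1/4}]$ and $k=\lceil64/(\epsilon_i\sqrt\mu)\rceil$. Its hypotheses hold, its minimizer is $x_i$, and its bound is at most $\mu\epsilon_i^2r^2/16$. Hence the last $\tilde x$ satisfies \eqref{inner}.
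\item[(2)] Let $C_i<L^{1/4}$. Starting from $z=y_i$, run the anchored iteration $z^+=C_i^{-1}y_i+(1-C_i^{-1})\bar z$. With $z^*=x_i+v_i$ we have
\[
\|\bar z-x_i\|\le(1+2\delta)\|z-z^*\|+2\delta r/C_i,\qquad z^+-z^*=(1-C_i^{-1})(\bar z-x_i).
\]
Since $\delta\le1/(4C_i)$, after $k$ queries $\|z-z^*\|\le(e^{-k/(2C_i)}+4\delta)r$. So $\mathcal O(C_i/\epsilon_i)$ queries give \eqref{inner}.
\end{itemize}

Let $W(C)$ be the number of queries in a $C$-step, with $W(1)=1$. The stages of type (2) cost $\mathcal O(L^{1/4}\ln^2N)=\mathcal O(\sqrt C)$ in total. A stage of type (1) costs $\mathcal O(4^{-i}\epsilon_i^{-1}\sqrt{C/C'}\,W(C'))$, and $\sum_i4^{-i}\epsilon_i^{-1}<\infty$. Hence, for an absolute constant $K_1>1$,
\[
\frac{W(C)}{\sqrt C}\le K_1\max\Big\{\frac{W(C')}{\sqrt{C'}}:\ C'=1\text{ or }L\le C'\le C/L\Big\}.
\]
It follows that $W(C)\le C^{1/2+\lambda}$ with $\lambda=\ln K_1/\ln L$, and $\lambda\le1/2$ for small $\delta_0$. Let $C$ be the largest power of $16$ with $C^{1/2+\lambda}\le N$. Then $L\le C\le N^2$ and $C\ge N^{2-4\lambda}/16$. Now apply \eqref{final} with $k=1$.
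\end{proof}

Let $\mathcal E(N,\delta)$ be the infimum, over all methods, of the worst-case value of $c\,(f_c(z^N)-\min f)/R^2$. Theorems~\ref{th:main} and \ref{th:upper} give the following.

\begin{corollary}\label{cor:thr}
If $N\ge3$ and $\delta\le\delta_0(\ln N)^{-48}$, then
\[
\frac1{112}\exp\Big(\frac{2^{-27}\ln N}{\ln(2/\delta)}\Big)\ \le\ N^2\,\mathcal E(N,\delta)\ \le\ K\exp\Big(\frac{K\ln N}{\ln(2/\delta)}\Big).
\]
The left inequality holds for all $\delta\in(0,1)$. In particular, $\mathcal E(N,\delta(N))=\mathcal O(N^{-2})$ if and only if $\delta(N)=\mathcal O(N^{-p})$ for some $p>0$.
\end{corollary}

\subsection{Comparison with quadratic functions}

The next estimate uses the conformal mapping technique of robust control \cite{KT}.

\begin{proposition}\label{prop:quad}
Let $\delta\le1/8$ and $\kappa=1+1/(c\mu)$. There is a method such that, for every continuous $\mu$-strongly convex quadratic $f$ with minimizer $z^*$,
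\[
\|z^k-z^*\|\le\frac{4\kappa^2}\delta\exp\Big(-\frac k{2\kappa^{1/2+2\delta}}\Big)\|z^0-z^*\| .
\]
\end{proposition}

\begin{proof}
Take $c_k\equiv c$ and put $\nu=1/(4\kappa)$. Then $\frac12Q_c(z)=A(z-z^*)$, where $A$ is self-adjoint with spectrum in $[2\nu,1/2]$. By (B),
\[
g^k:=\tfrac12(z^k-\bar z^k)=A(z^k-z^*)+\xi^k,\qquad\|\xi^k\|\le\delta\|g^k\|.
\]
Let $\alpha=\frac4\pi\arccos(4\delta)$, so that $1/2<1/\alpha\le1/2+2\delta$. Put $t=\nu^{1/\alpha}$, $\rho=(1-t)/(1+t)$ and
\[
\phi(\zeta)=\Big(\frac{1-\rho\zeta}{1+\rho\zeta}\Big)^\alpha,\qquad
\frac{1-\phi(\zeta)}{\phi(\zeta)-\nu}=\sum_{j\ge1}h_j\zeta^j .
\]
The method is $z^k=z^0-\sum_{j<k}h_{k-j}g^j$. As formal power series,
\[
\sum_kg^k\zeta^k=S(\zeta)\Big(\sum_k\xi^k\zeta^k+\frac{A(z^0-z^*)}{1-\zeta}\Big),\qquad
S=(\phi-\nu)\big[\phi\,(I-A)+A-\nu I\big]^{-1}.
\]
On the disc $|\zeta|<1/\rho$ we have $|\arg\phi|<\alpha\pi/2$, and so
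\[
\|S\|\le\frac{|\phi|+\nu}{\cos(\alpha\pi/4)\,(|\phi|/2+\nu)}\le\frac1{2\delta}.
\]
Since $S(1)=0$ and $1/\rho-1\ge2t$, the maximum principle gives $\|S(\zeta)/(1-\zeta)\|\le1/(4\delta t)$ on this disc. Let $G_k^2=\sum_{j\le k}\rho^{-2j}\|g^j\|^2$. Parseval's identity, applied after truncating the errors at index $k$, yields
\[
G_k\le\tfrac12G_k+\frac{\|z^0-z^*\|}{8\delta t}.
\]
The claim follows from $\|z^k-z^*\|\le4\kappa\|g^k\|\le4\kappa\rho^kG_k$, $t\ge\nu$ and $\rho\le e^{-2t}$.
\end{proof}

For all sufficiently small $\delta$ we have $2\delta<\sigma(\delta)/4$. Theorem~\ref{th:sc} and Proposition~\ref{prop:quad} then separate the two classes by a power of $\kappa$.

\section{Inexact augmented Lagrangian and gradient methods}\label{sec:alm}

Let $\Delta$ be a standard simplex, and consider the linear program and its dual
\[
(P)\quad\min_{x\in\Delta}\ \langle q,x\rangle\ \text{ s.t. } Ax=0,\qquad\qquad
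(D)\quad\max_y\ g(y):=\min_{x\in\Delta}\big\{\langle q,x\rangle+\langle y,Ax\rangle\big\}.
\]
Let $x_c(y)$ minimize the augmented Lagrangian $\langle q,x\rangle+\langle y,Ax\rangle+\frac c2\|Ax\|^2$ over $\Delta$. For $f=-g$ one has $P_c(y)=y+cAx_c(y)$ \cite{Roc76b}. Consider a deterministic method that chooses multipliers $y^k$ and penalties $c_k\le c$, and observes only residuals $r^k$ with
\[
\|r^k-Ax_{c_k}(y^k)\|\le\delta\|r^k\| .
\]

\begin{corollary}\label{cor:alm}
If the number of constraints is large enough, then for every such method there are a program $(P)$, with a dual solution within distance $R$ of $y^0$, and admissible residuals, such that
\[
\max(D)-g(y^N)\ge\frac{R^2}{28\,c\,(N+1)^{2-\sigma(\delta)}},\qquad
\|Ax_c(y^N)\|\ge\frac R{42\,c\,(N+1)^{2-\sigma(\delta)}} .
\]
\end{corollary}

\begin{proof}
The condition on $r^k$ is criterion (B) for $\bar y^k=y^k+c_kr^k$. Take $f$ from Theorem~\ref{th:main} and Remark~\ref{rem:model}, and write $f(y)=\max_i\{-q_i-\langle A_i,y\rangle\}$. Then $g=-f$ for the matrix $A$ with columns $A_i$.
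\end{proof}

\begin{remark}
If the subproblem is solved inexactly but the residual is evaluated exactly, the method learns the slope of a true affine majorant of $g$. This is more information than (B) provides, and Corollary~\ref{cor:alm} does not apply. Theorem~\ref{th:main} does show that an analysis of the ALM which retains only criterion (B) needs polynomially small tolerances to reach the rate $\mathcal O(1/N^2)$.
\end{remark}

\begin{corollary}\label{cor:grad}
Let $0<\alpha<1$. Consider deterministic methods that minimize a convex function $F$ on $\mathcal H$ with $L$-Lipschitz gradient and observe only vectors $\tilde g$ with $\|\tilde g-\nabla F(z)\|\le\alpha\|\nabla F(z)\|$. Over functions with a minimizer within distance $R$ of $z^0$, the worst-case error after $N$ observations is at least
\[
\frac{LR^2}{28\,(N+1)^{2-\sigma(\alpha/2)}} .
\]
Over strongly convex functions with condition number $\kappa$, halving the error takes $\Omega(\kappa^{1/2+\sigma(\alpha/2)/4})$ observations.
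\end{corollary}

\begin{proof}
Apply Theorems~\ref{th:main} and \ref{th:sc} with $c_k\equiv c=1/L$ and $\delta=\alpha/2$. Put $F=f_c$ and $\tilde g=(z-\bar z)/c$. By (B),
\[
\|\tilde g-\nabla F(z)\|\le\frac\delta{1-\delta}\|\nabla F(z)\|\le\alpha\|\nabla F(z)\| .
\]
The functions $F$ and $f$ have the same minimizers and the same minimum, and $F\le f$. If $f$ is $\mu$-strongly convex, then $F$ has condition number at most $1+1/(c\mu)$.
\end{proof}

\section{Conclusion}\label{sec:end}

Under Rockafellar's criterion (B), every deterministic method for convex minimization loses at least a multiple of $1/\ln(2/\delta)$ in the exponent of the accelerated rate. This applies to any anchoring, momentum or restart rule. For small $\delta$ the loss is far larger than on quadratics, and full acceleration is possible exactly for polynomially small tolerances.

Three questions are not settled here. The matching upper bound is proved only for $\delta\le\delta_0(\ln N)^{-48}$, so for fixed $\delta$ we have only the lower bound. The constant in $\sigma(\delta)$ is very small, and its best value is not determined. Finally, the oracle chooses $f$ after seeing the queries, so the argument gives no bound for randomized methods on a function fixed in advance.

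\end{document}
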